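# Undecidability of the Realization Problem for the Approximate Subdifferential

Claude

*Autonomous unpublished manuscript*

We study which compact subsets of $\mathbb R^n$ are equal to the approximate (limiting) subdifferential, at a point, of a Lipschitzian function on $\mathbb R^n$. The main result is that, for each fixed $n\ge49$, no algorithm decides this question, even for unions of $n+7$ polytopes with rational vertices. For each $n\ge7$ the property is not semialgebraic in the vertices, and is not definable in any o-minimal expansion of the real field. As a consequence of the main result, in dimension at least 50 it is undecidable whether a finite union of rational polyhedral cones is a limiting normal cone of some closed set. On the positive side, a nonempty compact set is always such a subdifferential if each of its components meets the boundary of its convex hull.

## 1. INTRODUCTION

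For a Lipschitzian function on $\mathbb R^n$, the approximate subdifferential of Mordukhovich [9] and Ioffe [7] has nonempty compact values, which need not be convex. A basic question is which sets occur. For convex-valued derivatives the answer is known. Every nonempty compact convex set is the Clarke subdifferential of its support function at the origin, and Bartl and Fabian [1] proved that every such set of matrices is a Clarke Jacobian.

The nonconvex question was taken up by Henrion [5, 6]. He showed that every nonempty compact subset of $\mathbb R^n$ is homeomorphic to an approximate subdifferential in $\mathbb R^{n+1}$, and that it is a limit of such subdifferentials. He also found an obstruction: on the line, at most two components are possible. Borwein, Borwein, and Wang [3] constructed functions of several variables whose approximate subdifferential is nonconvex on large sets. More recently, Daniilidis, Deville, and Tapia-García [4] obtained all compact connected sets with nonempty interior as subdifferentials of a single differentiable, locally Lipschitzian function.

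These results suggest looking for a geometric criterion that describes the possible sets exactly and extends Henrion's rule on the line. We show that in high dimensions no effective criterion exists. To any polytope and any two affine maps we attach an explicit union of polytopes. This union is an approximate subdifferential if and only if the two maps have a common nonempty invariant subset in the polytope (Theorem 2.1). It follows that the problem is undecidable for $n\ge49$ (Theorem 2.2) and has no semialgebraic solution for $n\ge7$ (Theorem 2.3). We do not claim that either bound is optimal. No regularity beyond Lipschitz continuity is imposed on the functions.

We turn to the definitions. The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is its closed unit ball. For Lipschitzian $f\colon\mathbb R^n\to\mathbb R$ the Dini subdifferential agrees with the Fréchet subdifferential,
$$\partial^-f(x)=\{q\mid f(x')\ge f(x)+\langle q,x'-x\rangle-o(\|x'-x\|)\}.$$

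DEFINITION 1.1. The *approximate subdifferential* $\partial_af(x)$ is the set of limits of sequences $q_j\in\partial^-f(x_j)$ with $x_j\to x$. A set $K\subseteq\mathbb R^n$ is *realizable* if $K=\partial_af(0)$ for some Lipschitzian $f\colon\mathbb R^n\to\mathbb R$.

For a nonempty compact set $K$ put
$$\phi_K(x)=\min_{q\in K}\langle q,x\rangle,\qquad \sigma_K(x)=\max_{q\in K}\langle q,x\rangle .$$
Let $\mathscr L(K)$ be the class of Lipschitzian functions with $\partial^-f(x)\subseteq K$, and hence $\partial_af(x)\subseteq K$, for all $x$. The following facts are standard. The first follows from Rademacher's theorem and the second from the definition. For the others see [12, 8.47, 10.6, 10.9].

LEMMA 1.1. *For Lipschitzian functions the following hold.*

(a) *If $\partial^-f\subseteq K$ on a convex open set, then $\phi_K(x'-x)\le f(x')-f(x)\le\sigma_K(x'-x)$ on this set.*

(b) *If $f\le g$ near $x$ and $f(x)=g(x)$, then $\partial^-f(x)\subseteq\partial^-g(x)$. In particular, $\phi_K\in\mathscr L(K)$, and $\mathscr L(K)$ is closed under finite minima.*

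(c) *If $f_j\to f$ locally uniformly and $q\in\partial^-f(x)$, then there are $x_j\to x$ and $q_j\in\partial^-f_j(x_j)$ with $q_j\to q$.*

(d) *One has $\partial_a(f+g)\subseteq\partial_af+\partial_ag$. If $t\mapsto f(x+tv)-ct$ has a local minimum at $0$, then $c=\langle q,v\rangle$ for some $q\in\partial_af(x)$.*

Our source of undecidability is the emptiness problem for probabilistic automata. Its undecidability goes back to Nasu and Honda [10]; for automata of fixed size see [2] and the history in [13]. We use Rote's version [13, Theorem 2(a)], written with column vectors.

LEMMA 1.2. *No algorithm decides the following. Given rational column-stochastic $6\times6$ matrices $Q_1,\dots,Q_4$, a rational probability vector $\pi\in\mathbb R^6$, and a rational vector $b\in[0,1]^6$, is*
$$\langle b,Q_{i_m}\cdots Q_{i_1}\pi\rangle\le\tfrac12\qquad\text{for all }m\ge0\text{ and all }i_1,\dots,i_m\,?\tag{1}$$

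## 2. RESULTS

We begin with a sufficient condition for realizability. Fix a nonempty compact set $K$, and let $S,S'$ be nonempty compact subsets of $K$. A function $F$ is *capped by $S$ at $z$* if
$$F(x)\le F(z)+\phi_S(x-z)\qquad\text{for all }x\text{ near }z.$$
We say that $S$ *generates* $S'$ if, for every $\varepsilon>0$, there is a chain $S=S_0,S_1,\dots,S_N=S'$ of nonempty compact subsets of $K$ with $S_{i+1}\subseteq\operatorname{conv}S_i+\varepsilon\mathbb B$.

This relation is transitive, and $S$ generates every nonempty compact subset of $K\cap\operatorname{conv}S$. Moreover, $S$ generates $S\cup D$ whenever $D\subseteq K$ is compact, connected, and meets $S$. Indeed, the sets $D_0=D\cap S$ and $D_{i+1}=D\cap(D_i+\varepsilon\mathbb B)$ exhaust $D$ in finitely many steps.

LEMMA 2.1. *Let $F\in\mathscr L(K)$ be capped at $0$ by a set generating $K$. Suppose that for each $q\in K$ there is $y\ne0$ at which $F$ is capped by a set generating $\{q\}$. Then $K$ is realizable.*

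*Proof.* We first describe a local modification of a Lipschitzian function $f$. Suppose that $\partial^-f(x)\subseteq K$ and $f(x)\le f(z)+\phi_S(x-z)$ for $\|x-z\|<2\delta$. Let $\psi\in\mathscr L(K)$ satisfy $\psi(0)=0$ and $\psi\ge\phi_S-\varepsilon\|\cdot\|$. To *insert $\psi$ at $z$* means to replace $f$ on this ball by
$$\min\bigl\{f(x),\ f(z)+\psi(x-z)+\varepsilon\max\{2\|x-z\|-\delta,\,-\delta/2\}\bigr\}.$$
Nothing changes where $\|x-z\|\ge\delta$. By Lemma 1.1(b), (d), the new subgradients on the ball lie in $K+2\varepsilon\mathbb B$. On a smaller ball about $z$, whose radius depends only on $\varepsilon$, $\delta$, and $K$, the new function is $\psi(\cdot-z)$ plus a constant. There its subgradients lie in $K$ again, so further insertions inside the smaller ball do not accumulate errors.

If $S$ generates $S'$, the corresponding chain satisfies $\phi_{S_{i+1}}\ge\phi_{S_i}-\varepsilon\|\cdot\|$. We may therefore insert $\phi_{S_1},\dots,\phi_{S_N}$ successively at $z$. This makes $f$ equal to $\phi_{S'}(\cdot-z)$ plus a constant near $z$. The change takes place in an arbitrarily small ball, on which all subgradients remain in $K+2\varepsilon\mathbb B$.

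Now assume $F(0)=0$, and choose a sequence $q_j\in K$ having every point of $K$ as a cluster point. Starting from $f_0=\phi_K$, we construct functions $f_j$ and points $y_j\ne0$ with two properties: $f_j-\phi_K$ is constant near $0$, and $f_j$ is affine with gradient $q_j$ near $y_j$.

Given $f_{j-1}$, choose an open ball $U_j$ about $0$, of radius at most $1/j$, on which $f_{j-1}-\phi_K$ is constant. Take it inside the previous balls, with closure missing $y_1,\dots,y_{j-1}$. All insertions at this stage are made inside $U_j$, with $\varepsilon=1/j$.

Let $y$ be the point associated with $q_j$ by the hypothesis. Insert $\psi=\tau F(\cdot/\tau)$ at $0$; this is permitted because $\psi\ge\phi_K$ by Lemma 1.1(a). For small $\tau>0$, the result equals $\psi$ plus a constant on an open ball containing both $0$ and $y_j=\tau y$. At these two points it has the same caps as $F$ has at $0$ and $y$. In two disjoint small balls, carry out the insertions along a chain ending in $K$ at $0$, and along a chain ending in $\{q_j\}$ at $y_j$. This gives $f_j$.

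The functions $f_j$ belong to $\mathscr L(K+2\mathbb B)$, and $f_j=f_{j-1}$ outside $U_j$. Hence they converge uniformly to a Lipschitzian function $f$. For $i\ge j$ we have $\partial^-f_i\subseteq K+(2/j)\mathbb B$ on $U_j$, and Lemma 1.1(c) gives the same for $f$. Thus $\partial_af(0)\subseteq K$. Since $\nabla f(y_j)=q_j$ and $y_j\to0$, equality holds. ∎

The minimum function $\phi_K$ is the main tool of [6]. Applying the lemma to it gives a first class of realizable sets.

COROLLARY 2.1. *A nonempty compact set $K\subseteq\mathbb R^n$ is realizable if each of its components meets the boundary of $\operatorname{conv}K$ in $\mathbb R^n$.*

*Proof.* The function $\phi_K$ is capped by $K$ at $0$. Given $q\in K$, take a boundary point $q'$ of $\operatorname{conv}K$ in the component of $q$, and take $y\ne0$ with $\phi_K(y)=\langle q',y\rangle$. Then $\{q'\}$ caps $\phi_K$ at $y$ and generates $\{q\}$. ∎

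Together with [6, Theorem 2.2], this shows that a nonempty compact subset of $\mathbb R$ is realizable exactly when it has at most two components. It also shows that $\{0\}\times K$ is always realizable in $\mathbb R^{n+1}$. So the additional dimension used in [5, 6] removes every obstruction.

To obtain necessary conditions we shall rescale a function and pass to the limit. Subgradients can be lost in this process, so we keep track of them separately. Let $f_j\to F$ locally uniformly, where the $f_j$ have a common Lipschitz modulus. Let $\Gamma$ be the multifunction whose graph is the Kuratowski–Painlevé upper limit of the graphs of $\partial^-f_j$, or equivalently of $\partial_af_j$. It is bounded and has closed graph, and $\partial_aF\subseteq\Gamma$ by Lemma 1.1(c). For a constant sequence, $\Gamma=\partial_aF$.

Call a nonempty set $J\subseteq K$ a *detached face* of $K$ if there are $v$ and $c<c'$ such that $\langle\cdot,v\rangle=c$ on $J$ and $\langle\cdot,v\rangle\ge c'$ on $K\setminus J$. The next lemma rests on the one-dimensional minimization argument of [6, Proposition 2.1].

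LEMMA 2.2. (i) *Let $\bar q\in\Gamma(x)$, $\langle\bar q,v\rangle<c$, and $\tau>0$. Suppose that $\langle q,v\rangle\ne c$ for all $q\in\Gamma(x')$ and all $x'\in[x,x+\tau v]$. Then $F(x+\tau v)\le F(x)+c\tau$.*

(ii) *Suppose that all values of $\Gamma$ lie in $K$, and that at least one meets the detached face $J$. With $v,c$ as in the definition of $J$, the formula*
$$F_J(x)=\lim_{t\to\infty}\bigl(F(x+tv)-ct\bigr)$$
*defines a function in $\mathscr L(J)$. One has $F_J\ge F$, with equality wherever $\Gamma(x)\cap J\ne\emptyset$.*

*Proof.* (i) Along a subsequence choose $x_j\to x$ and $q_j\in\partial^-f_j(x_j)$ with $q_j\to\bar q$. Put $\psi_j(t)=f_j(x_j+tv)-ct$. If the assertion fails, then $\psi_j(\tau)>\psi_j(0)$ for large $j$. Since $\langle q_j,v\rangle<c$, also $\psi_j(-\delta_j)>\psi_j(0)$ for some $\delta_j\in(0,1/j)$. Hence $\psi_j$ has a local minimum at some $t_j\in(-\delta_j,\tau)$. Lemma 1.1(d) gives $q_j'\in\partial_af_j(x_j+t_jv)$ with $\langle q_j',v\rangle=c$. A cluster point of $(t_j,q_j')$ contradicts the hypothesis.

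(ii) By Lemma 1.1(a), $F(x+tv)-ct$ is nondecreasing in $t$. If $\Gamma(x)$ meets $J$, apply (i) with thresholds in $(c,c')$ decreasing to $c$. This shows that the expression is constant for $t\ge0$. Thus the limit is finite at one point. The common Lipschitz modulus then makes it finite everywhere and makes the convergence locally uniform, so $F_J\in\mathscr L(K)$. Finally, $F_J(x+tv)=F_J(x)+ct$ for all real $t$, which forces every subgradient into $J$. ∎

We now start the main construction. Let $P\subseteq\mathbb R^d$ be a nonempty polytope and let $T_+,T_-\colon\mathbb R^d\to\mathbb R^d$ be affine. The property to be encoded is

**(I)** *There is a nonempty set $E\subseteq P$ with $T_+(E)\subseteq E$ and $T_-(E)\subseteq E$.*

Fix $n\ge2d+3$, and regard $\mathbb R^d\times\mathbb R^d$ as a coordinate subspace of $X=\mathbb R^{n-3}$. Define five affine maps $\alpha_k\colon\mathbb R^d\to X$ by
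$$\alpha_0\xi=(\xi,\xi),\qquad\alpha_1\xi=(2\xi,0),\qquad\alpha_{-1}\xi=(0,2\xi),$$
$$\alpha_2\xi=(4\xi-T_+\xi,\,-T_+\xi),\qquad\alpha_{-2}\xi=(-T_-\xi,\,4\xi-T_-\xi).$$
Comparing coordinates gives
$$\begin{aligned}2\alpha_0\xi=\alpha_{-1}\xi'+\alpha_1\xi''&\iff\xi'=\xi''=\xi,\\ 2\alpha_{\pm1}\xi=\alpha_0\xi'+\alpha_{\pm2}\xi''&\iff\xi'=T_\pm\xi,\ \ \xi''=\xi.\end{aligned}\tag{2}$$
Put $A_k=\alpha_k(P)$, and interpolate by $A_{k+\theta}=(1-\theta)A_k+\theta A_{k+1}$ for $0\le\theta\le1$. Then
$$A=\{(\lambda,\omega)\in\mathbb R\times X\mid-2\le\lambda\le2,\ \omega\in A_\lambda\}$$
is a connected union of four polytopes. Property (I) determines whether a function in $\mathscr L(A)$ can have a convex corner with the extreme slopes $\pm2$.

LEMMA 2.3. *Property* (I) *holds if and only if there is $g\in\mathscr L(A)$ with $g(s,0)=2|s|$ for $|s|\le1$. In that case $g$ can be chosen to be capped by a one-point subset of $A$ at each of the points $(\pm1,0)$.*

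*Proof.* Assume (I). Passing to the closure, we may take $E$ compact. By (2), the sets $E_k=\alpha_k(E)\subseteq A_k$ satisfy
$$2E_k\subseteq E_{k-1}+E_{k+1}\qquad(k=-1,0,1).\tag{3}$$
(This is a discrete form of the condition defining the convex-concave sets of Khovanskii and Novikov [8].) Hence, with $g_k=\phi_{E_k}$, the sequence $k\mapsto g_k(w)$ is concave for every $w\in X$. Put
$$g(s,w)=\max_{-2\le k\le2}\bigl(ks+g_k(w)\bigr).$$
Then $g(s,0)=2|s|$. Near $(\pm1,0)$ one has $g(s,w)=\pm2s+g_{\pm2}(w)$, which gives the caps.

Let $(\lambda,\omega)\in\partial^-g(s,w)$. The maximizing indices at $(s,w)$ are consecutive, and $\lambda$ lies in their convex hull. If there is only one such index $k$, then $(\lambda,\omega)\in\{k\}\times E_k$. Otherwise write $\lambda=k+\theta$, where $0\le\theta\le1$ and both $k$ and $k+1$ are maximizing.

The Lipschitzian function $\chi=g_k-g_{k+1}$ satisfies $\chi(w)=s$. At every point $(\chi(w'),w')$ the terms with indices $k$ and $k+1$ are equal, and so they are maximal by concavity. Therefore
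$$g(\chi(w'),w')=\lambda\chi(w')+\phi_D(w'),\qquad D=(1-\theta)E_k+\theta E_{k+1}.$$
Restricting the subgradient inequality to these points gives $\omega\in\partial^-\phi_D(w)\subseteq D\subseteq A_\lambda$. Thus $g\in\mathscr L(A)$.

Conversely, let $g\in\mathscr L(A)$ satisfy $g(s,0)=2|s|$ for $|s|\le1$. Replacing $g$ by a subsequential limit of the functions $jg(\cdot/j)$, we may assume this identity for all $s$. For $|\lambda|\le2$ set
$$g_\lambda(w)=\inf_{s\in\mathbb R}\bigl(g(s,w)-\lambda s\bigr).$$
These functions are finite and Lipschitzian, with $g_\lambda(0)=0$. In the variable $\lambda$ they are concave and upper semicontinuous, hence continuous on $[-2,2]$. For $|\lambda|<2$ the infimum is attained, so Lemma 1.1(b) gives $g_\lambda\in\mathscr L(A_\lambda)$. Consequently
$$g_\lambda(w)\ge g_\lambda(w')+\phi_{A_\lambda}(w-w')\qquad(w,w'\in X).\tag{4}$$
By continuity, (4) also holds for $\lambda=\pm2$.

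Define decreasing sequences of compact convex sets by $E_k^0=A_k$, $E_{\pm2}^j=A_{\pm2}$, and
$$E_k^{j+1}=A_k\cap\tfrac12\bigl(E_{k-1}^j+E_{k+1}^j\bigr)\qquad(k=-1,0,1).$$
We claim that $E_k^j\ne\emptyset$ and $g_k\ge\phi_{E_k^j}$. For $j=0$, and for $k=\pm2$, this is (4) with $w'=0$. For the induction step put $D=\frac12(E_{k-1}^j+E_{k+1}^j)$. Concavity in $\lambda$ gives $g_k\ge\phi_D$. By (4) and the minimax theorem,
$$g_k(w)\ge\sup_{w'\in X}\ \min_{(e,a)\in D\times A_k}\bigl(\langle e-a,w'\rangle+\langle a,w\rangle\bigr)=\inf_{a\in D\cap A_k}\langle a,w\rangle .$$
The left side is finite, so $D\cap A_k\ne\emptyset$, and the claim follows.

By compactness, the sets $E_k=\bigcap_jE_k^j\subseteq A_k$ are nonempty and satisfy (3). Let $E=\{\xi\in P\mid\alpha_0\xi\in E_0\}$. For $\xi\in E$, the first line of (2) gives $\alpha_{\pm1}\xi\in E_{\pm1}$. The second line then gives $T_\pm\xi\in E$. This proves (I). ∎

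The set $A$ is connected and hence always realizable, so further pieces are needed to force the corner. The first piece forces it whenever a function increases enough between two given points.

In $\mathbb R^2\times X$ write points as $(u,s,w)$ and subgradients as $(\mu,\lambda,\omega)$. Choose a positive integer $L$ such that every $A_k$ lies in $[-L,L]^{n-3}$, and put
$$B=\operatorname{conv}\Bigl(\{(1,-1,0)\}\cup\bigl(\{(4,-2)\}\times[-3L,3L]^{n-3}\bigr)\Bigr),\qquad C=(\{0\}\times A)\cup B.$$
The set $C$ has two components, and
$$\mu\ge1,\ \ \lambda\le-1\quad\text{on }B;\qquad|\lambda|\le2,\ \ \mu+\lambda\le2\quad\text{on }C.\tag{5}$$

LEMMA 2.4. (i) *If* (I) *holds, there is $H\in\mathscr L(C)$ which vanishes at $(0,0,0)$ and $(0,2,0)$, and which is capped at each of these points by a set meeting both components of $C$.*

(ii) *Property* (I) *holds if some $H\in\mathscr L(C)$ satisfies*
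$$H(0,0,0)=0,\qquad H(0,2,0)\ge0,\qquad H(-t,t,0)\le-2t\quad(t\ge0).\tag{6}$$

*Proof.* (i) Take $g$ from Lemma 2.3. The functions
$$h_1=g(s,w),\qquad h_2=4u-2s-3L\|w\|_1,\qquad h_3=u-s$$
belong to $\mathscr L(C)$. Define
$$h=\begin{cases}\min\{h_1,h_2\},&s\ge0,\\ \min\{h_1,h_2,h_3\},&s<0.\end{cases}$$
On $\{s=0\}$ we have $h_1\le L\|w\|_1$, and hence $\frac34h_1+\frac14h_2\le h_3$. The two formulas therefore agree there, and $h$ is Lipschitzian. At each point $h$ equals one of the $h_i$ that majorize it nearby, so $h\in\mathscr L(C)$ by Lemma 1.1(b).

At $(1,-1,0)$ one has $h=h_1=h_3=2$, and at $(1,1,0)$ one has $h=h_1=h_2=2$. The caps of $g$, the linearity of $h_3$, and the inequality $h_2\le4u-2s$ show that $H(u,s,w)=h(u+1,s-1,w)-2$ is as required.

(ii) Let $\bar x=(-1,1,0)$, and suppose first that $\partial_aH(\bar x)\subseteq B$. Then $\partial_aH\subseteq B$ near $\bar x$. For small $\delta>0$, (5) and (6) give
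$$H(-1+\delta,1+\delta,0)\le H(-1+\delta,1-\delta,0)-2\delta\le-2.$$
Since $\mu+\lambda\le2$ on $C$, it follows that $H(0,2,0)\le-2+2(1-\delta)<0$, contrary to (6).

Hence $\partial_aH(\bar x)$ meets $\{0\}\times A$, which is a detached face of $C$. Apply Lemma 2.2(ii) to the constant sequence $H$. The function $g(s,w)=\lim_{u\to\infty}H(u,s,w)$ belongs to $\mathscr L(A)$ and satisfies
$$g(0,0)\ge0,\qquad g(2,0)\ge0,\qquad g(1,0)=H(\bar x)\le-2.$$
As $g$ has modulus $2$ in $s$, this forces $g(1+s,0)+2=2|s|$ for $|s|\le1$. Lemma 2.3 yields (I). ∎

The remaining pieces will make (6) a consequence of realizability alone. In $\mathbb R^n=\mathbb R^3\times X$ write points as $(r,u,s,w)$ and subgradients as $(\rho,\mu,\lambda,\omega)$. Let $Y$ be the subspace $\{\rho=\lambda=0\}$. Let $Z$ consist of the $n-2$ standard unit vectors in $Y$ and the negative of their sum. Put
$$m_0=(1,-2,0,0),\qquad m_1=(1,-2,2,0),\qquad z^*=(1,0,3,0),$$
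and let $M=[m_0,m_1]$ and $\hat C=\{2\}\times C$. Choose an integer $R$ bounding the norm on $K'=\{z^*\}\cup M\cup\hat C$. Finally, set $\eta=1/(8nR)$, $p=\eta m_1$, and
$$K=Z\cup\{z^*\}\cup M\cup\hat C\cup\{p\}.\tag{7}$$
Thus $K$ is the union of $n+1$ points, one segment, and five further polytopes. If $P$ and $T_\pm$ are rational, these $n+7$ polytopes are rational and can be computed from them.

PROPOSITION 2.1. *The set* (7) *has the following properties.*

(i) *The sets $\hat C$, $M$, $\{z^*\}$, and $\{z\}$ for $z\in Z$ are detached faces of $K$.*

(ii) *One has $p\in\operatorname{conv}(Z\cup M)$. Every subset of $K\setminus\{p\}$ whose convex hull contains $p$ contains $Z$.*

(iii) *For each $q\in\hat C$, the point $p$ is interior to $\operatorname{conv}(Z\cup\{z^*,q\})$.*

*Proof.* For the first three sets in (i), minimize $-\rho$, $\mu$, and $-\lambda$, respectively. For $z\in Z$, take a linear form whose unique minimizer in $Z$ is $z$, and add a large multiple of $\rho$.

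The simplex $\operatorname{conv}Z$ contains $Y\cap\frac1{2n}\mathbb B$ in its relative interior. In particular it contains $0$, which gives the first statement of (ii). Now suppose that
$$p=\beta q'+(1-\beta)y,\qquad q'\in\operatorname{conv}K',\quad y\in Y,\quad0\le\beta\le1.$$
Since $\rho\ge1$ on $K'$, we have $\beta\le\eta$. Hence $\|y\|\le2\eta R/(1-\eta)\le1/(2n)$, and all barycentric coordinates of $y$ with respect to $Z$ are positive. This proves the rest of (ii).

For (iii), project onto the coordinates $(\rho,\lambda)$. When $|\lambda|\le2$, the vector $\eta(1,2)$ is a combination of $(1,3)$ and $(2,\lambda)$ with positive coefficients of sum less than $1$. By the preceding paragraph, $p$ is then a convex combination with positive weights of the $n+1$ affinely independent points of $Z\cup\{z^*,q\}$. ∎

THEOREM 2.1. *Let $P\subseteq\mathbb R^d$ be a nonempty polytope, let $T_\pm$ be affine maps of $\mathbb R^d$, and let $n\ge2d+3$. The set $K\subseteq\mathbb R^n$ defined by* (7) *is realizable if and only if* (I) *holds.*

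*Proof.* Assume (I), take $H$ from Lemma 2.4(i), and put
$$F(r,u,s,w)=\min\bigl\{2r+H(u,s,w),\ \phi_{Z\cup\{z^*,m_0\}}(r,u,s,w)\bigr\}.$$
Then $F\in\mathscr L(K)$. At $0$, the function $F$ is capped by a set meeting every component of $K\setminus\{p\}$. This set generates $K$, by Proposition 2.1(ii).

At $(0,0,2,0)$, the function $F$ vanishes, and so do $2r+H$ and the linear forms given by $Z\cup\{m_0\}$. Hence $F$ is capped there by a set meeting every component of $Z\cup M\cup\hat C$. This set generates $K\setminus\{z^*\}$, again by Proposition 2.1(ii). At $(0,0,-1,0)$ one has $F=-3=\langle z^*,\cdot\rangle$, so $F$ is capped there by $\{z^*\}$. By Lemma 2.1, $K$ is realizable.

Conversely, let $K=\partial_af(0)$, where $f$ is Lipschitzian and $f(0)=0$. We produce a function satisfying (6) in four steps.

*Step 1: Rescaling.* For any sequence $t_j\downarrow0$, a subsequence of $f_j=f(t_j\,\cdot)/t_j$ converges locally uniformly to some $F$. The associated multifunction satisfies $\Gamma(x)\subseteq K=\Gamma(0)$ for all $x$. For each face $J$ listed in Proposition 2.1(i), Lemma 2.2(ii) gives
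$$F_J\in\mathscr L(J),\qquad F_J\ge F,\qquad F_J(0)=0.$$
If $J=\{z\}$ is a single point, then $F_J=\langle z,\cdot\rangle$.

It follows that $p\notin\partial^-f(0)$, since otherwise $\langle p,\cdot\rangle\le F\le\langle z^*,\cdot\rangle$. As $\partial^-f(0)$ is closed, $p$ is a limit of Dini subgradients at points $y_j\to0$ with $y_j\ne0$. From now on we use $t_j=\|y_j\|$. After passing to a subsequence, $p\in\Gamma(\bar y)$ for some unit vector $\bar y$.

Let $G=\min_JF_J$, the minimum being over the listed faces. Let $W(y)$ be the union of those faces $J$ for which $F_J(y)=G(y)$. Then $F\le G$ and $F(0)=G(0)=0$. By continuity, $W(y')\subseteq W(y)$ for $y'$ near $y$. The listed faces cover $K\setminus\{p\}$, so Lemma 2.2(ii) gives
$$\Gamma(y)\subseteq W(y)\cup\{p\},\qquad\text{and}\qquad\Gamma(y)\subseteq\{p\}\ \text{ if }F(y)<G(y).\tag{8}$$

*Step 2: There is $y\ne0$ with $p\in\operatorname{conv}W(y)$.* Suppose not. For each $y\ne0$, separation gives $v$ and $c$ with $\langle p,v\rangle<c<\phi_{W(y)}(v)$. Applying Lemma 1.1(a) to the functions $F_J$, we obtain
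$$G(y+tv)>G(y)+ct\qquad\text{for small }t>0.\tag{9}$$
In particular, $G-\langle p,\cdot\rangle$ has no local maximum outside the origin. Furthermore,
$$G\le\min\{\phi_{Z\cup\{z^*\}},\ \sigma_{\hat C}\}.$$
The right side is continuous and positively homogeneous. By Proposition 2.1(iii), it is strictly less than $\langle p,\cdot\rangle$ outside the origin. Hence $G-\langle p,\cdot\rangle$ tends to $-\infty$ at infinity.

Suppose that the open set $\{F<G\}$ is nonempty, and let $U$ be one of its components. By (8), $F-\langle p,\cdot\rangle$ is constant on $U$. The function $G-\langle p,\cdot\rangle$ exceeds this constant on $U$ and equals it on the boundary of $U$. So $U$ is bounded and contains a local maximizer of $G-\langle p,\cdot\rangle$. This is impossible, because $0\notin U$.

Therefore $F=G$. Take the pair $v,c$ belonging to $\bar y$. By (8), the form $\langle\cdot,v\rangle$ omits the value $c$ on $\Gamma(y')$ for all $y'$ near $\bar y$. Since $p\in\Gamma(\bar y)$, Lemma 2.2(i) gives $F(\bar y+tv)\le F(\bar y)+ct$ for small $t>0$. This contradicts (9).

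*Step 3: The position of $y$.* Fix $y\ne0$ with $p\in\operatorname{conv}W(y)$. By Proposition 2.1(ii), $\langle z,y\rangle=G(y)$ for all $z\in Z$. The points of $Z$ have sum zero and span $Y$. Hence
$$G(y)=0,\qquad y=(r_0,0,s_0,0).$$
For every listed face $J\subseteq W(y)$ we have $\phi_J(y)\le F_J(y)=0\le\sigma_J(y)$. Thus the nonzero form $r_0\rho+s_0\lambda$ vanishes somewhere on $\operatorname{conv}J$. On $\{\rho>0\}$ this form vanishes for at most one value of the ratio $\lambda/\rho$. That ratio lies in $[-1,1]$ on $\operatorname{conv}\hat C$ and in $[0,2]$ on $M$; it equals $3$ at $z^*$ and $2$ at $p$.

If $z^*\in W(y)$, it follows that $W(y)=Z\cup\{z^*\}$, whose convex hull misses $p$. The convex hull of $Z\cup\hat C$ also misses $p$. Consequently $M\subseteq W(y)$. So $r_0=-\kappa s_0$ for some $\kappa\in[0,2]$, and $s_0\ne0$. From
$$0=G(y)\le\langle z^*,y\rangle=(3-\kappa)s_0$$
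we conclude that $s_0>0$ and $r_0\le0$.

*Step 4: The function $H$.* We have $F_{\hat C}(r,u,s,w)=2r+H(u,s,w)$, where
$$H(u,s,w)=\lim_{N\to\infty}\bigl(F(-N,u,s,w)+2N\bigr).$$
Here $H\in\mathscr L(C)$ and $H(0,0,0)=0$. Since $F_{\hat C}(y)\ge G(y)=0$, Step 3 gives $H(0,s_0,0)\ge-2r_0\ge0$.

For $\varepsilon>0$ and large $N$ put
$$v=(-N,-1-\varepsilon,1,0),\qquad c=-2N-2-\varepsilon/2.$$
By (5), the form $\langle\cdot,v\rangle$ is less than $c$ on $\{2\}\times B$ and greater than $c$ on the other component of $\hat C$. For large $N$ it is also greater than $c$ on $K\setminus\hat C$, where $\rho\le1$. Since $\Gamma(0)=K$, Lemma 2.2(i) gives $F(tv)\le ct$ for every $t>0$. Hence
$$F\bigl(-Nt,-(1+\varepsilon)t,t,0\bigr)+2Nt\le-2t.$$
Letting $N\to\infty$ and then $\varepsilon\downarrow0$, we obtain $H(-t,t,0)\le-2t$. The function $(2/s_0)H((s_0/2)\,\cdot)$ therefore satisfies (6), and Lemma 2.4(ii) yields (I). ∎

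We can now derive the main result. Polytopes are given as convex hulls of finite lists of rational points.

THEOREM 2.2. *For each fixed $n\ge49$, no algorithm decides whether a union of $n+7$ rational polytopes in $\mathbb R^n$ equals $\partial_af(0)$ for some Lipschitzian $f\colon\mathbb R^n\to\mathbb R$.*

*Proof.* Take data as in Lemma 1.2. We may assume $\langle b,\pi\rangle\le\frac12$, since otherwise (1) visibly fails. We encode the four matrices by two maps, using Hirvensalo's counter construction (see [13, Lemma 6]) with an added reset to the initial vector.

Let $\Delta$ be the simplex of probability vectors $\xi=(\xi_1,\dots,\xi_4)\in(\mathbb R^6)^4$. Define
$$T_+\xi=\Bigl(\sum_{i=1}^4Q_i\xi_i,\,0,\,0,\,0\Bigr),\qquad T_-\xi=\bigl(\langle\mathbf 1,\xi_4\rangle\pi,\ \xi_1,\ \xi_2,\ \xi_3\bigr),$$
$$P=\{\xi\in\Delta\mid\langle b,\xi_1+\dots+\xi_4\rangle\le\tfrac12\},$$
where $\mathbf 1=(1,\dots,1)$. Both maps preserve $\Delta$. For every $\xi\in\Delta$ one has $T_-^4T_+\xi=\xi^0$, where $\xi^0=(\pi,0,0,0)$. So every nonempty invariant subset of $\Delta$ contains $\xi^0$. Thus (I) holds exactly when the orbit of $\xi^0$ under all compositions of $T_\pm$ lies in $P$.

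Each point of this orbit has just one nonzero block, and that block has the form $Q_{i_m}\cdots Q_{i_1}\pi$. All such products occur, because
$$T_+T_-^{\,i-1}(\xi_1,0,0,0)=(Q_i\xi_1,0,0,0)\qquad(i=1,\dots,4).$$
Hence (I) is equivalent to (1).

Deleting one coordinate identifies the affine hull of $\Delta$ with $\mathbb R^{23}$, and turns $T_\pm$ into rational affine maps. For $n\ge2\cdot23+3=49$ we can therefore compute the set (7). By Theorem 2.1, it is realizable if and only if (1) holds. Lemma 1.2 completes the proof. ∎

Criteria of elementary geometry already fail in a much smaller dimension. Identify $\mathbb R^2$ with $\mathbb C$, and let $S^1$ be the unit circle.

THEOREM 2.3. *For each $n\ge7$ there is a family $K_{\zeta,\gamma}\subseteq\mathbb R^n$, indexed by $(\zeta,\gamma)\in S^1\times(0,1)$, with the following properties. Each member is a union of $n+7$ polytopes, spanned by points that depend polynomially on the real coordinates of $(\zeta,\gamma)$. The set of parameters for which $K_{\zeta,\gamma}$ is realizable is not definable in any o-minimal expansion of the real field. In particular, it is not semialgebraic.*

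*Proof.* Apply Theorem 2.1 with $d=2$ and
$$P=[-\gamma,1]\times[-1,1],\qquad T_+\xi=\zeta\xi,\qquad T_-\xi=1.$$
The integers $L$ and $R$ can be chosen independently of the parameters, which gives the polynomial dependence. The resulting set is realizable exactly when $\operatorname{Re}\zeta^j\ge-\gamma$ for all $j\ge0$. For a given $\zeta$, this holds for some $\gamma\in(0,1)$ if and only if $\zeta$ is a root of unity of odd order. The projection of the parameter set to $S^1$ is thus countably infinite, and no such set is definable in an o-minimal expansion of the real field. ∎

By the Tarski–Seidenberg theorem, it follows that for $n\ge7$ realizability cannot be expressed by any first-order sentence over the real field with a predicate for membership in $K$.

Finally, Theorem 2.2 has a version for the limiting normal cone $N_\Omega$ (see [12, Chapter 6]) in which no Lipschitz assumption appears.

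COROLLARY 2.2. *In each fixed dimension at least $50$, no algorithm decides whether a finite union of rational polyhedral cones equals $N_\Omega(0)$ for some closed set $\Omega$ containing $0$.*

*Proof.* For a nonempty compact set $K\subseteq\mathbb R^n$ put $\Lambda=\mathbb R_+(K\times\{-1\})$. If $f$ is Lipschitzian and $f(0)=0$, then
$$N_{\operatorname{epi}f}(0)=\mathbb R_+\bigl(\partial_af(0)\times\{-1\}\bigr)$$
by [12, 8.9, 9.13]. Hence $\Lambda$ is a limiting normal cone whenever $K$ is realizable.

Conversely, suppose that $N_\Omega(0)=\Lambda$. Then $0$ is a boundary point of $\Omega$. The last unit vector is interior to the polar of $\Lambda$, which is the Clarke tangent cone to $\Omega$ at $0$. By Rockafellar's theorem [11] (see also [12, 9.42]), this implies that $\Omega$ agrees near $0$ with the epigraph of a Lipschitzian function $f$ of the first $n$ coordinates, with $f(0)=0$. The displayed formula gives $\partial_af(0)=K$. The assertion now follows from Theorem 2.2. ∎
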